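# Short Proofs of Partial Optimality in Cubic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein, Di Gregorio and Andres give conditions under which a pair or triple is cut or joined by some optimal solution of the cubic correlation clustering problem. Their longest proof concerns a condition that compares the inner cuts of a subgraph with its boundary. We replace this proof by a few lines of double counting. The condition turns out to be false as stated, already for four elements. Our argument gives the best possible correction term, which vanishes if no triple in the subgraph has negative cost. We also give short proofs of their ten other conditions, at full strength.

## 1 Introduction

Cubic correlation clustering asks for a partition of a finite set $S \neq \emptyset$, given costs on its pairs and triples. We call the members of $E = \binom S2 \cup \binom S3$ *tuples* and write them as $pq$ and $pqr$. A partition *joins* a tuple if one of its blocks contains the tuple, and *splits* it otherwise.

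**Definition 1.1.** Let $c \colon E \cup \{\emptyset\} \to \mathbb R$. For a partition $\Pi$ of $S$, let $J(\Pi)$ be the set of tuples that it joins. The *cubic set partition* problem is to minimize, over all partitions $\Pi$ of $S$,
$$\phi(\Pi) = c_\emptyset + \sum_{e \in J(\Pi)} c_e .$$

The problem is NP-hard even without costs on triples [3], so it is useful to settle parts of an optimal solution in advance. The main result of Stein, Di Gregorio and Andres [9] is a list of eleven sufficient conditions for such *partial optimality*. We write "SDA 4.$n$" for statement 4.$n$ in the arXiv version of their article. The most demanding is the *subgraph condition*, SDA 4.7. Its proof takes several pages and uses an auxiliary lemma, an argument by contradiction and a count over exponentially many cuts.

In this article, we give a proof that uses just one cut per block (Proposition 4.4). We do not obtain the subgraph condition exactly as stated, because that statement is false (Section 5). Its cut inequality needs a correction term, and the term we obtain cannot be lowered. Alternatively, one can keep the cut inequality and amend the other hypothesis (Proposition 4.5). The remaining ten conditions are proved without any added hypothesis. No proof below relies on a result from the literature.

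## 2 Related Work

Partial optimality for correlation clustering with linear costs is studied by Alush and Goldberger [1] and by Lange et al. [5, 6]. The linear subgraph condition is Theorem 2 of [6]. Stein et al. [9] transfer these conditions to cubic costs and add new ones. A later article [8] treats general graphs. It builds its subgraph condition on the same auxiliary cost function, again by way of an auxiliary lemma. Our comparisons refer to [9].

As in these works, we modify an optimal solution without increasing its cost. This is the method of improving maps of Shekhovtsov [7]. The operations of cutting along a set and of making a set a block come from [6], and most of our choices of operation follow [9]. For the ten conditions that hold as stated, our contribution is mainly a shorter, shared estimate.

For the subgraph condition, we sum the cuts around the blocks of a partition. This sum is classical. It appears in the analysis of the isolation heuristic for multiterminal cuts by Dahlhaus et al. [2], and as the sum of external degrees in hypergraph partitioning [4]. We know of no earlier use of it for the subgraph condition, and of no earlier counterexample. The averaging in Proposition 4.5, by contrast, is the idea of [9], which we only shorten and correct.

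## 3 Preliminaries

For $r \in \mathbb R$, write $r^\pm = \max\{0, \pm r\}$. For $F \subseteq E$, let $c(F)$, $c^\pm(F)$ and $|c|(F)$ be the sums of $c_e$, $c_e^\pm$ and $|c_e|$ over $e \in F$. Since $c(F) = c^+(F) - c^-(F)$, any sets $K \subseteq F \subseteq F' \subseteq E$ satisfy
$$c^+(K) - c^-(F') \;\le\; c(F) \;\le\; c^+(F') - c^-(K). \tag{1}$$

For $R \subseteq S$, let $E_R$ be the set of tuples contained in $R$. Let $\partial R$ be the set of tuples that meet both $R$ and $S \setminus R$. For a pair $ij$, let $N_{ij}$ be the set of tuples that contain both $i$ and $j$. In the notation of [9], $\partial R = \delta(R) \cup T_{\delta(R)}$ and $N_{ij} = \{ij\} \cup T_{\{ij\}}$.

**Definition 3.1.** Let $\Pi$ be a partition of $S$. *Cutting $\Pi$ along* $R \subseteq S$ replaces every block $D$ by $D \cap R$ and $D \setminus R$. For $\emptyset \ne H \subseteq S$, the partition $\Pi^H$ consists of $H$ and the sets $D \setminus H$ with $D \in \Pi$. In both cases, empty sets are discarded.

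Whenever a set $H$ is given, we use the following notation:

- $\Pi|_H$ is the partition of $H$ induced by $\Pi$.
- $f(\mathcal R)$ is the total cost of the tuples in $E_H$ that are split by a partition $\mathcal R$ of $H$.
- $\kappa(R) = c(E_H \cap \partial R)$ is the cost of the inner cut defined by $R \subseteq H$. Note that $\kappa(R) = \kappa(H \setminus R)$.
- $\beta = c^-(\partial H)$ is the total reward on the boundary of $H$.

The partition $\Pi^H$ joins all of $E_H$, splits all of $\partial H$, and treats every other tuple as $\Pi$ does. Hence
$$\phi(\Pi^H) - \phi(\Pi) \;=\; f(\Pi|_H) - c(J(\Pi) \cap \partial H) \;\le\; f(\Pi|_H) + \beta . \tag{2}$$
In particular, if $\Pi$ is optimal and $f(\Pi|_H) \le -\beta$, then $\Pi^H$ is optimal.

## 4 Partial Optimality Conditions

The proof of the subgraph condition, Proposition 4.4, needs only (2) and can be read on its own.

### 4.1 Cut Conditions

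The three cut conditions all say that a cut is safe if the penalties it is sure to remove cover all the rewards it might lose.

**Proposition 4.1** (SDA 4.1–4.3)**.** *Let $R \subseteq S$.*

*(a) If $c_e \ge 0$ for all $e \in \partial R$, some optimal partition splits every tuple in $\partial R$.*

*(b) If $ij \in \partial R$ and $c_{ij}^+ \ge c^-(\partial R)$, some optimal partition splits $ij$.*

*(c) If $ijk$ is a triple with $ij, ik \in \partial R$ and $c_{ij}^+ + c_{ik}^+ + c_{ijk}^+ \ge c^-(\partial R)$, some optimal partition splits $ijk$.*

*Proof.* Let $K$ be $\emptyset$, $\{ij\}$ or $\{ij, ik, ijk\}$, respectively. An optimal $\Pi$ that lacks the claimed property joins all of $K$. Cutting it along $R$ establishes the property. By (1), this lowers $\phi$ by $c(J(\Pi) \cap \partial R) \ge c^+(K) - c^-(\partial R) \ge 0$. ∎

### 4.2 Join Conditions

The first two join conditions come from one operation: cut along $R$, then merge one block from each side.

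**Proposition 4.2** (SDA 4.4 and 4.6)**.** *Let $R, R' \subseteq S$.*

*(a) If $ij \in \partial R$ and $c_{ij}^- + c^-(N_{ij}) \ge |c|(\partial R)$, some optimal partition joins $ij$.*

*(b) Let $ijk$ be a triple with $ij, ik \in \partial R$ and $jk, ik \in \partial R'$. Let $M$ be the set of tuples with exactly one element in $ijk$. Some optimal partition joins $ik$ if*
$$\begin{aligned}
c^-(\{ij, ik, ijk\}) + c^-(N_{ij} \cup N_{ik}) &\ge |c|(\partial R),\\
c^-(\{jk, ik, ijk\}) + c^-(N_{jk} \cup N_{ik}) &\ge |c|(\partial R'),\\
c(E_{ijk}) &\le -c^-(M).
\end{aligned}$$

*Proof.* Since $\partial R = \partial(S \setminus R)$, we may assume $i \in R$. Let $\Pi$ be optimal, let $A$ and $B$ be the blocks of $i$ and $j$, and put $U = (A \cap R) \cup (B \setminus R)$. Then $\Pi^U$ and $\Pi$ agree on $R$ and on $S \setminus R$, so they differ only on tuples in $\partial R$. Suppose that $\Pi^U$ joins all of $K \subseteq \partial R$ and that $\Pi$ splits all of $L \subseteq \partial R$. By (1),
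$$\phi(\Pi^U) - \phi(\Pi) \le c^+(\partial R) - c^-(K) + c^-(\partial R \setminus L) = |c|(\partial R) - c^-(K) - c^-(L).$$

For (a), we may assume that $\Pi$ splits $ij$. Take $K = \{ij\}$ and $L = N_{ij}$.

For (b), we may assume that $\Pi$ splits $ik$. If it joins $jk$, take $K = \{ij, ik, ijk\}$ and $L = N_{ij} \cup N_{ik}$. If it joins $ij$, exchange $i$ with $k$ and $R$ with $R'$. Otherwise, put $H = ijk$. Then $f(\Pi|_H) = c(E_H)$ and $J(\Pi) \cap \partial H \subseteq M$, so $\Pi^H$ is optimal by the equality in (2). ∎

For the next condition, no cut is needed. It suffices to compare with the partition that has a single block.

**Proposition 4.3** (SDA 4.5)**.** *Let $R \subseteq S$, let $ijk$ be a triple with $ij, ik \in \partial R$, and put $m = \min\{0, c_{ij}, c_{ik}, c_{jk}\}$. Some optimal partition joins $ijk$ if*
$$2c_{ijk}^- + 2c_{ij}^- + 2c_{ik}^- + c_{jk}^- - c^+(E) + m \ge c^-(\partial R).$$

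*Proof.* As $ij, ik, ijk \in \partial R$, the hypothesis implies $c^+(E) - c^-(E_{ijk}) \le m$. A partition $\Pi$ that splits $ijk$ joins at most one of its pairs. Therefore
$$\phi(\{S\}) - \phi(\Pi) \le c(E_{ijk}) - m + c^+(E \setminus E_{ijk}) = c^+(E) - c^-(E_{ijk}) - m \le 0. \qquad ∎$$

We come to the subgraph condition. Fix $H \subseteq S$ and a pair $ij \subseteq H$. For a partition $\mathcal R$ of $H$, let $\tau(\mathcal R)$ be the total cost of the triples that meet three of its blocks, and put
$$g(\mathcal R) = f(\mathcal R) - \tfrac12 \tau(\mathcal R).$$
This is the auxiliary function $\phi_{c'}$ of [9]. Indeed, with $x_{pq} \in \{0,1\}$ indicating whether $pq$ is joined, their definition reads
$$\phi_{c'}(x) = \sum_{pq \subseteq H} c_{pq}(1 - x_{pq}) + \sum_{pqr \subseteq H} c_{pqr} \Big( \frac{1 + x_{pq} + x_{pr} + x_{qr}}{2} - 2x_{pq}x_{pr}x_{qr} \Big),$$
and the last factor is $0$, $1$ or $\frac12$ when $pqr$ meets one, two or three blocks, respectively.

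For $\mu \in \mathbb R$, consider the hypotheses
$$g(\mathcal R) \le 0 \quad \text{for every partition } \mathcal R \text{ of } H, \tag{3}$$
$$\kappa(R) \le -\beta - \mu \quad \text{for every } R \subseteq H \text{ with } i \in R,\ j \notin R. \tag{4}$$
As $g(\{H\}) = 0$, hypothesis (3) says that $\max \phi_{c'} = 0$. SDA 4.7 asserts that (3) and (4) with $\mu = 0$ allow us to join $ij$. The correct value of $\mu$ is as follows.

**Proposition 4.4** (subgraph condition)**.** *Let $\nu = c^-\big(\binom H3\big)$. If (3) and (4) hold with $\mu = \min\{\beta, \nu/2\}$, some optimal partition joins $ij$.*

*Proof.* Suppose that an optimal $\Pi$ splits $ij$, and let $\mathcal R = \Pi|_H$. A split tuple in $E_H$ lies in $\partial D$ for exactly those blocks $D \in \mathcal R$ that it meets, and a joined tuple lies in no $\partial D$. Thus
$$2f(\mathcal R) + \tau(\mathcal R) \;=\; \sum_{D \in \mathcal R} \kappa(D) \;\le\; -2\beta - 2\mu .$$
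The inequality holds because the blocks of $i$ and $j$ each contribute at most $-\beta - \mu$ by (4), and any other block contributes $\kappa(D) = g(\{D, H \setminus D\}) \le 0$ by (3).

If $\mu = \nu/2$, insert $\tau(\mathcal R) \ge -\nu$. If $\mu = \beta$, insert $\tau(\mathcal R) \ge 2f(\mathcal R)$, which is (3). Either way, $f(\mathcal R) \le -\beta$. So $\Pi^H$ is optimal by (2). ∎

If no triple in $H$ has negative cost, then $\mu = 0$ and we obtain SDA 4.7 as stated. This covers the linear subgraph condition of [6]. In this case, the proof uses (3) only for partitions with two blocks.

One can also keep $\mu = 0$ for arbitrary costs, by amending (3) instead. Let $\mathcal R$ be a partition of $H$ with distinct blocks $A \ni i$ and $B \ni j$. Define $g_{ij}(\mathcal R)$ like $g(\mathcal R)$, but omit all tuples that meet both $A$ and $B$. The next statement is what the averaging argument of [9] actually yields.

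**Proposition 4.5.** *If $g_{ij}(\mathcal R) \le 0$ for every partition $\mathcal R$ of $H$ that splits $ij$, and (4) holds with $\mu = 0$, some optimal partition joins $ij$.*

*Proof.* Suppose that an optimal $\Pi$ splits $ij$, and let $\mathcal R = \Pi|_H$. Form $R$ by adding to $A$ each block of $\mathcal R \setminus \{A, B\}$ independently with probability $\frac12$. A tuple that meets both $A$ and $B$ always lies in $\partial R$. Any other split tuple in $E_H$ lies outside $\partial R$ with probability $\frac12$ if it meets two blocks, and $\frac14$ if it meets three. Hence $f(\mathcal R) = \mathbb E[\kappa(R)] + \frac12 g_{ij}(\mathcal R) \le -\beta$, and (2) applies. ∎

The two special cases that [9] presents as corollaries of SDA 4.7 remain true. The second needs only three of its seven hypotheses.

**Corollary 4.6** (SDA 4.9 and 4.10)**.**

*(a) If $H = ij$ and $c_{ij} \le -\beta$, some optimal partition joins $ij$.*

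*(b) If $H = ijk$, some optimal partition joins $ik$ provided that*
$$c_{ij} + c_{jk} \le 0, \qquad c_{ij} + c_{ik} + c_{ijk} \le -\beta, \qquad c_{jk} + c_{ik} + c_{ijk} \le -\beta .$$

*Proof.* Apply Proposition 4.5 to $ij$ and $ik$, respectively. The inequalities involving $\beta$ are (4). The functions $g_{ij}$ and $g_{ik}$ vanish on partitions with two blocks. In (b), the value of $g_{ik}$ on the partition into singletons is $c_{ij} + c_{jk}$. ∎

The last two conditions join a whole set at once. Condition (b) is the one found most effective in the experiments of [9].

**Proposition 4.7** (SDA 4.11 and 4.12)**.** *Let $H \subseteq S$. Some optimal partition joins all pairs in $H$ if either of the following holds.*

*(a) For every pair $ij \subseteq H$, we have $\max_\Pi f(\Pi|_H) \le \min_\Pi c(J(\Pi) \cap \partial H)$, where $\Pi$ ranges over the partitions of $S$ that split $ij$.*

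*(b) We have $c_e \le 0$ for all $e \in E_H$, and $\kappa(R) \le -\beta$ for all $\emptyset \ne R \subsetneq H$.*

*Proof.* Suppose that an optimal $\Pi$ splits a pair in $H$. Under (a), the equality in (2) shows that $\Pi^H$ is optimal. Under (b), take any block $D$ of $\Pi|_H$. All of $E_H \cap \partial D$ is split and no cost in $E_H$ is positive. So $f(\Pi|_H) \le \kappa(D) \le -\beta$, and (2) applies. ∎

## 5 Tightness of the Subgraph Condition

We show that the term $\mu$ in Proposition 4.4 cannot be lowered, for any positive value of $\beta$ and any upper bound on $\nu$.

**Proposition 5.1.** *Let $\beta > 0$, $\nu_0 \ge 0$ and $\mu < \mu_0 := \min\{\beta, \nu_0/2\}$. There is an instance with $S = \{i, j, k, v\}$, $H = ijk$, $c^-(\partial H) = \beta$ and $\nu \le \nu_0$ such that (3) and (4) hold and no optimal partition joins $ij$.*

*Proof.* Choose $\theta \in (0,1)$ with $\theta(\beta + \mu_0) \ge \beta + \mu$. Put
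$$c_{ij} = -\theta\beta, \qquad c_{ik} = c_{jk} = \theta\mu_0, \qquad c_{ijk} = -2\theta\mu_0, \qquad c_{iv} = -\beta, \qquad c_{jv} = \beta,$$
and let all other costs be zero. Then $c^-(\partial H) = \beta$ and $\nu = 2\theta\mu_0 \le \nu_0$. The five partitions of $H$ have the following values.

| Blocks | $ijk$ | $i,\ jk$ | $ik,\ j$ | $ij,\ k$ | $i,\ j,\ k$ |
|---|---|---|---|---|---|
| $g$ | $0$ | $-\theta(\beta + \mu_0)$ | $-\theta(\beta + \mu_0)$ | $0$ | $\theta(\mu_0 - \beta)$ |

No value is positive, which gives (3). The second and third values are $\kappa(\{i\})$ and $\kappa(\{i,k\})$, which gives (4).

Every partition of $S$ that joins $ij$ has cost $-\theta\beta$, because $c_{ik} + c_{jk} + c_{ijk} = 0$ and $c_{iv} + c_{jv} = 0$. The partition $\{\{i,v\}, \{j\}, \{k\}\}$ has the smaller cost $-\beta$. ∎

For example, $\beta = 2$, $\nu_0 = 4$, $\mu = 0$ and $\theta = \frac12$ give
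$$c_{ij} = -1, \qquad c_{ik} = c_{jk} = 1, \qquad c_{ijk} = -2, \qquad c_{iv} = -2, \qquad c_{jv} = 2 .$$
Here $\phi_{c'}(x) = 4x_{ij}x_{ik}x_{jk} - 2x_{ik} - 2x_{jk}$ has maximum $0$, and both inner cuts between $i$ and $j$ cost $-2 = -\beta$. All hypotheses of SDA 4.7 hold. Yet every partition that joins $ij$ costs $-1$, while joining only $iv$ costs $-2$.

The proof in [9] fails where it merges the blocks $A \ni i$ and $B \ni j$ of $\mathcal R$ to obtain a partition $\mathcal R''$. In our notation, it equates $g_{ij}(\mathcal R)$ with $g(\mathcal R'')$. These differ by the cost of the triples that meet $A$, $B$ and a third block, since such triples are still split after the merge. For the partition into singletons in the example, the two values are $2$ and $0$.

## 6 Conclusion

The subgraph condition for cubic correlation clustering follows from summing the cuts around the blocks of a partition. It requires the correction term $\min\{\beta, \nu/2\}$, which this sum produces and which is best possible. The other ten conditions of [9] hold as stated, and each follows in a few lines from (1) or (2). The algorithms of [9] use the subgraph condition only through the two cases in Corollary 4.6, so the counterexample does not affect them.

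## References

[1] A. Alush and J. Goldberger. Ensemble segmentation using efficient integer linear programming. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34(10):1966–1977, 2012.

[2] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4):864–894, 1994.

[3] M. Grötschel and Y. Wakabayashi. A cutting plane algorithm for a clustering problem. *Mathematical Programming*, 45:59–96, 1989.

[4] G. Karypis and V. Kumar. Multilevel $k$-way hypergraph partitioning. In *DAC*, 1999.

[5] J.-H. Lange, A. Karrenbauer and B. Andres. Partial optimality and fast lower bounds for weighted correlation clustering. In *ICML*, 2018.

[6] J.-H. Lange, B. Andres and P. Swoboda. Combinatorial persistency criteria for multicut and max-cut. In *CVPR*, 2019. arXiv:1812.01426.

[7] A. Shekhovtsov. *Exact and Partial Energy Minimization in Computer Vision*. PhD thesis, Czech Technical University, Prague, 2013.

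[8] D. Stein, B. Andres and S. Di Gregorio. Partial optimality in cubic correlation clustering for general graphs. arXiv:2510.20431, 2025.

[9] D. Stein, S. Di Gregorio and B. Andres. Partial optimality in cubic correlation clustering. In *ICML*, PMLR 202:32598–32617, 2023. arXiv:2302.04694.
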